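# A Speed Limit for Distributed Model Predictive Control with Black-Box Coupled State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast subsystems can revise their plans while keeping coupled constraints satisfied. Each constraint is 1-Lipschitz, couples at most $r$ subsystems, and is accessible only through evaluations. Each subsystem has a private admissible set and a bounded number of constraints. Suppose that a revision of unit length is conflict-free with clearance $\eta\sqrt r$ and must be completed deterministically in $L$ stages separated by neighbor-to-neighbor communication. If $2\eta L\ge1$, then $L$ evaluations per constraint suffice. Otherwise, up to factors polynomial in $r$ and $L$, the worst-case number is $\exp\Theta((1-2\eta L)r/L)$ in general and $\exp\Theta((1-2\eta L)^2r/L^2)$ for convex constraints. At zero clearance, the general case has the exact rate $2^{r/L}$. The lower bounds use networks of large girth and allow arbitrary messages. On a linear-quadratic example over such a network, they show that the excess cost of the consistency constraint scheme of Wiltz, Chen and Dimarogonas can asymptotically be halved. No constraint-satisfying controller with one exchange per time step does asymptotically better with $e^{o(\eta r)}$ evaluations.

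## 1 Introduction

In distributed model predictive control (DMPC), a subsystem that changes its plan must allow for simultaneous changes of its neighbors. It can wait for them, reserve a margin, or check the possible combinations of their decisions. These options cost communication, performance and computation, respectively. We study the trade-off between the three.

### 1.1 Parallel Updates in Distributed MPC

Sequential DMPC [3] lets neighbors update one after another, so a constraint on $r$ subsystems takes $r$ steps. Consistency constraints [2] allow parallel optimization by confining each prediction to a neighborhood of a reference trajectory. Wiltz, Chen and Dimarogonas [1] update these references online and admit constraints on arbitrarily many subsystems. Their update checks every mixture of old references and new predictions, which amounts to $2^r-1$ tuples per constraint.

Other parallel schemes exploit structure. Examples are shared convex constraints of linear systems [4], pairwise constraints with update budgets or contracts [5,6], and the separable setting of violation-free distributed optimization [7].

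Lower bounds are known for first-order methods with affine coupling [8]. They are also known for local algorithms with free computation, such as the bound of [9] for maximal fractional matchings, which is linear in the degree. In our problem, a single stage suffices if evaluations are free. We know of no earlier result on the trade-off between communication and constraint evaluations that is needed to preserve feasibility.

### 1.2 Contributions

We consider deterministic update rules for black-box Lipschitz constraints, with or without consistency constraints.

- **A speed limit (Thm. 1).** On a network of large girth, a safe rule with $q$ evaluations per constraint advances the plans on average by at most $2\eta+2\ln(q+1)/r$ per stage.
- **Matching algorithms (Thm. 2, Cor. 1).** For boundedly many constraints per subsystem, we attain the threshold $2\eta L=1$ and the exponents stated in the abstract. At zero clearance, polynomially many evaluations suffice exactly when $L=\Omega(r/\log r)$. For convex constraints, they suffice exactly when $L=\Omega(\sqrt{r/\log r})$.
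- **Consequences for [1].** Its $2^r-1$ checks are optimal among one-stage updates with fixed consistency sets and Lipschitz tests. In a closed-loop example (Cor. 2), we determine how far its performance can be improved.

Several tools are borrowed. Replacing a feasible set by the hull of the queried points is a classical adversary argument, cf. [10]. Lemma 1 is a finite, inhomogeneous version of Bowen's entropy inequality for Markov chains on trees [11]. Related inequalities have been applied to local algorithms in [12,13]. Lemma 3 is iterated rounding in the style of [14,15], and Lemma 4 is a variant of results on random 0/1-polytopes [16,17]. We prove the versions that we use.

Sec. 2 formulates the problem, Sec. 3 proves the lower bounds, and Sec. 4 presents the algorithms. Sec. 5 treats the closed loop, and Sec. 6 concludes.

### 1.3 Notation

Norms and distances between vectors are Euclidean, $\operatorname{conv}$ is the convex hull, and $x_+=\max\{x,0\}$. Entropy $H$, mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are in nats. The binary entropy function $H_2$ is in bits.

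## 2 Preliminaries

### 2.1 Subsystems and Constraints

Consider subsystems $i\in\mathcal V$ and coupled constraints $c_v\le0$, $v\in\mathcal M$. Each $c_v$ is a scalar 1-Lipschitz function of the variables of a set $\mathcal V_v$ of at most $r$ subsystems, called its members. Each subsystem is a member of at most $d$ constraints, where $d\ge2$.

Subsystem $i$ has a *current plan* $y_i$, for instance a predicted state, and a *proposal* $y_i^*$ with $\|y_i^*-y_i\|\le1$. It also has a private *admissible set* $\mathcal A_i\ni y_i$, which represents its dynamics and local constraints. A clearance parameter $\eta\ge0$ is given.

**Assumption 1.** The current plans satisfy $c_v(y)\le-\eta\sqrt r$ for all $v$.

By Lipschitz continuity, this margin accommodates consistency sets of radius $\eta$, as in [1, Sec. 4.1].

### 2.2 Network Topology and Update Rules

Two subsystems are neighbors if they share a constraint. The topology and all parameters are common knowledge.

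**Definition 1.** In an *$L$-stage rule*, subsystem $i$ initially knows $\mathcal A_i$ and the current plans and proposals of itself and its neighbors. It performs $L$ stages of deterministic computation, separated by $L-1$ exchanges of arbitrary messages with its neighbors, and outputs $y_i^+$. Constraints are accessed only by evaluating them at chosen points. A run *uses $q$ evaluations* if each constraint is evaluated at no more than $q$ distinct points in total.

The rule is *safe* if $y_i^+\in\mathcal A_i$ and $c_v(y^+)\le0$ for all $i$ and $v$ on every instance that satisfies Ass. 1. It is *convex-safe* if this holds whenever, in addition, all $c_v$ are convex.

### 2.3 Reference Updates

The reference update of [1, Algorithm 1] is a one-stage rule with $\eta=0$. Here $y_i$ is the old reference, $y_i^*$ is the prediction, and $c_v$ is the constraint tightened by its Lipschitz margin. The set $\mathcal A_i$ consists of the references that pass the local test and whose consistency set contains the prediction.

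A remark in [1, Sec. 4.2] suggests checking only two mixtures per subsystem and constraint, namely those in which the neighbors are all new or all old. This shortcut fails for $r\ge3$.

**Example 1.** Take three scalar subsystems with consistency sets $[-1,1]$, references $0$ and predictions $1$. Let them share the constraint $(x_1+x_2-x_3-4)/\sqrt3\le0$. The Lipschitz test of a reference tuple reads $y_1+y_2-y_3\le1$. It holds at $(1,1,1)$, $(1,0,0)$ and $(0,1,0)$, so subsystems 1 and 2 accept.

If subsystem 3 has the local constraint $x_3\le1$, it rejects. The consistency sets around the new reference $(1,1,0)$ then contain the infeasible state $(2,2,-1)$.

The full test in [1] is not affected by this example. The question is whether any sound shortcut exists.

### 2.4 Objective

An instance is *conflict-free* if each segment $[y_i,y_i^*]$ lies in $\mathcal A_i$ and each $c_v$ is at most $-\eta\sqrt r$ on the product of these segments. A rule is *complete* if it outputs $y^*$ on conflict-free instances.

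Let $q_{\rm Lip}$ be the least $q$ such that every network with parameters $r,d$ has a safe and complete $L$-stage rule that always uses $q$ evaluations. Define $q_{\rm cvx}$ likewise for instances with convex constraints. We aim to determine both quantities.

## 3 Limits of Distributed Updates

### 3.1 Hard Instances

Let $r\ge2$ and $L\ge1$. Take a finite $r$-regular graph of girth at least $2L+3$, which exists by [18]. Its vertices are the constraints and its edges are the subsystems. Hence $d=2$ and $|\mathcal V|=r|\mathcal M|/2$. We write $i\ni v$ if edge $i$ is incident to $v$.

The *test instance* is
$$y_i=0,\quad y_i^*=1,\quad \mathcal A_i=[0,1],\quad c_v(x)=c^\circ(x):=\operatorname{dist}(x,[0,1]^r)-\eta\sqrt r .$$
It is convex and conflict-free. Fix a safe or convex-safe $L$-stage rule that uses $q$ evaluations on this instance. Denote its output by $z^\circ$ and its mean progress by
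$$\theta:=\frac1{|\mathcal V|}\sum_i z_i^\circ .$$

Let $\mathcal S_v$ consist of the origin and the projections onto $[0,1]^r$ of the points at which $c_v$ was evaluated. Then $|\mathcal S_v|\le q+1$. Put $\mathcal K_v=\mathcal S_v$ for a safe rule and $\mathcal K_v=\operatorname{conv}\mathcal S_v$ for a convex-safe rule. Now replace the constraints by
$$c_v(x)=\operatorname{dist}(x,\mathcal K_v)-\eta\sqrt r .$$
These functions are 1-Lipschitz, satisfy Ass. 1, and are convex in the second case. They agree with $c^\circ$ at every evaluated point, because its projection lies in $\mathcal K_v\subseteq[0,1]^r$. Thus the run and its output are unchanged.

For $\mathcal B\subseteq\mathcal M$, keep these constraints and set $\mathcal A_i=\{0\}$ on all edges incident to $\mathcal B$. Let $z^{\mathcal B}\in[0,1]^{\mathcal V}$ be the output, and write $z_v^{\mathcal B}=(z_i^{\mathcal B})_{i\ni v}$. We have:

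- **(P1)** $z^\emptyset=z^\circ$, and $z_v^{\mathcal B}=0$ for $v\in\mathcal B$.
- **(P2)** $z_i^{\mathcal B}$ depends only on which vertices within distance $L-1$ of an endpoint of $i$ belong to $\mathcal B$.
- **(P3)** $\operatorname{dist}(z_v^{\mathcal B},\mathcal K_v)\le\eta\sqrt r$ for all $v$.

Property (P2) holds because there are $L-1$ exchanges. Property (P3) is safety.

### 3.2 Heights and an Entropy Inequality

Consider the Markov chain on $\{0,\dots,L+1\}$ that moves up or down with probability $1/2$ each and stays put when the move is impossible. It is reversible with uniform stationary law.

On any subtree of the graph, draw random *heights* $X_v$ by choosing one height uniformly and propagating the chain independently along the branches. By reversibility, the law does not depend on the root and is consistent under restriction to subtrees. The vertices within distance $L$ of the endpoints of an edge induce a tree. Every expectation and entropy below concerns one such tree.

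Let $\mathcal B$ be the set of vertices of height $0$, and write $z=z^{\mathcal B}$. By (P2), $z_v$ is a function of the heights within distance $L$ of $v$. It satisfies (P3). By (P1) and (P2),
$$X_v=0\ \Rightarrow\ z_v=0,\qquad X_v=L+1\ \Rightarrow\ z_v=z_v^\circ. \tag{1}$$
We call the heights $1,\dots,L$ *interior*.

A *label* $Y_v$ is any function of the heights within distance $L$ of $v$. For an edge $i=\{v,w\}$, let $P_i$ be the law of $(X_v,X_w,Y_v,Y_w)$. Let $Q_i$ have the same law of $(X_v,X_w)$, with the labels drawn independently from the conditional laws of $Y_v$ given $X_v$ and of $Y_w$ given $X_w$. Then
$$D_i:=D(P_i\|Q_i)=H(Y_v|X_v)+H(Y_w|X_w)-H(Y_v,Y_w|X_v,X_w).$$

**Lemma 1.** For any labels, $\sum_iD_i\le\sum_vH(Y_v|X_v)$.

*Proof.* Let $T_t(v)$ collect the heights within distance $t$ of $v$. For $i=\{v,w\}$, put $T_t(i)=(T_t(v),T_t(w))$. Define
$$\Phi_t=\sum_{i=\{v,w\}}H(Y_v,Y_w|T_t(i))-(r-1)\sum_vH(Y_v|T_t(v)).$$
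The claim is equivalent to $\Phi_0\ge0$. Since $\Phi_L=0$, it suffices to show $\Phi_t\ge\Phi_{t+1}$ for $t<L$. We use the standard fact that
$$I(Y;N_1,\dots,N_m|T)\ge\sum_jI(Y;N_j|T) \tag{2}$$
if $N_1,\dots,N_m$ are independent given $T$.

Let $N_{v,i}$ collect the heights at distance $t+1$ from $v$ in the branch through $i$. Let $N_{v,-i}$ collect those in the other branches. Then $T_t(i)$ is the same information as $(T_t(v),N_{v,i})$. The variable $T_{t+1}(i)$ adds $N_{v,-i}$ and $N_{w,-i}$, which are independent given $T_t(i)$.

By (2), the entropy term of edge $i$ decreases from $t$ to $t+1$ by at least
$$I(Y_v;N_{v,-i}|T_t(i))+I(Y_w;N_{w,-i}|T_t(i)).$$
Put $I_v=H(Y_v|T_t(v))-H(Y_v|T_{t+1}(v))$. The chain rule gives
$$I(Y_v;N_{v,-i}|T_t(i))=I_v-I(Y_v;N_{v,i}|T_t(v)).$$
The $r$ variables $N_{v,i}$, $i\ni v$, are independent given $T_t(v)$. By (2), the sum of the last expression over $i\ni v$ is at least $(r-1)I_v$. Summing over $v$ yields $\Phi_t\ge\Phi_{t+1}$. $\square$

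Our labels will take at most $q+1$ values at interior heights and one value at each of the two other heights. For such labels, Lemma 1 gives
$$\sum_iD_i\le|\mathcal M|\,\frac{L}{L+2}\,\ln(q+1). \tag{3}$$

The exact rate at zero clearance requires one more inequality.

**Lemma 2.** Let $b_0=0$, $b_L=1$ and $b_1,\dots,b_{L-1}\in[0,1]$. Then
$$2\sum_{h=1}^LH_2\Big(\frac{b_{h-1}+b_h}2\Big)-\sum_{h=1}^{L-1}H_2(b_h)\ge2 .$$

*Proof.* Let $\psi(b,b')=2H_2(\frac{b+b'}2)-H_2(b)$. By convexity of $x\log_2x$,
$$\psi(b,0)=b+(1-b)\log_2(1-b)-(2-b)\log_2(1-b/2)\ge b .$$
By symmetry, $\psi(b,1)\ge1-b$. Since $\psi$ is concave in $b'$, it follows that $\psi(b,b')\ge\min\{b,1-b\}\ge0$.

Choose $k$ with $b_{k-1}\le1/2\le b_k$, and put $\beta=b_{k-1}$ and $\beta'=1-b_k$. The expression in the lemma equals
$$\sum_{h<k}\psi(b_h,b_{h-1})+2H_2\Big(\frac{1+\beta-\beta'}2\Big)+\sum_{h>k}\psi(b_{h-1},b_h).$$
The first sum is at least $\beta$ and the last is at least $\beta'$. This also holds for empty sums, since then $\beta=0$ or $\beta'=0$, respectively. As $H_2(p)\ge4p(1-p)$, the middle term is at least $2-2(\beta-\beta')^2$. Finally, $2(\beta-\beta')^2\le\beta+\beta'$ because $\beta,\beta'\in[0,1/2]$. $\square$

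### 3.3 Lower Bounds

**Theorem 1.** Let an $L$-stage rule on the network of Sec. 3.1 use $q$ evaluations and make mean progress $\theta$ on the test instance.

(a) If the rule is safe, then $\theta\le L\big(2\eta+2\ln(q+1)/r\big)$.

(b) If it is safe and $\eta=0$, then $\theta\le L\log_2(q+1)/r$.

(c) If it is convex-safe, then $\theta\le L\big(2\eta+\sqrt{2\ln(q+1)/r}\big)$.

Safety is needed only on instances with $y_i=0$, $y_i^*=1$ and $\mathcal A_i\in\{[0,1],\{0\}\}$.

*Proof.* We prove (b) first, then (a), then (c).

*Zero clearance:* By (P3), $z_v\in\mathcal S_v$. Fix $\tau\in(0,1)$. Let $Z_i$ be the indicator of $z_i>\tau$, and let $Y_v=(Z_i)_{i\ni v}$. By (1), inequality (3) applies.

Consider an edge $i=\{v,w\}$ with $z_i^\circ>\tau$. Keeping only coordinate $i$ of both labels, the data processing inequality gives
$$D_i\ge H(Z_i|X_v)+H(Z_i|X_w)-H(Z_i|X_v,X_w). \tag{4}$$
For $h=0,\dots,L$, let $b_h$ be the probability of $Z_i=1$ given that $\{X_v,X_w\}=\{h,h+1\}$ and $X_v$ is even. Define $b_h'$ in the same way for odd $X_v$. By (1), both sequences start at $0$ and end at $1$.

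For interior $h$, the probabilities of $Z_i=1$ given $X_v=h$ and given $X_w=h$ are $(b_{h-1}+b_h)/2$ and $(b'_{h-1}+b'_h)/2$, in some order. At the other heights, $Z_i$ is deterministic. Each height has probability $1/(L+2)$, and each ordered pair of adjacent heights has probability $1/(2(L+2))$.

Hence the right side of (4) is $\ln2/(2(L+2))$ times the sum of the expressions in Lemma 2 for $b$ and $b'$. Thus $D_i\ge2\ln2/(L+2)$. By (3) and $D_i\ge0$, the fraction of edges with $z_i^\circ>\tau$ is at most $L\log_2(q+1)/r$. Integrating over $\tau$ proves (b).

*Positive clearance:* Part (b) implies (a) for $\eta=0$, and (a) is trivial for $\eta>1/2$. So let $0<\eta\le1/2$.

At interior heights, let $Y_v$ be a nearest point of $\mathcal S_v$ to $z_v$, with ties broken in a fixed way. Otherwise let $Y_v=z_v$. Then (3) applies. The error $e_v=Y_v-z_v$ vanishes at non-interior heights, and (P3) gives
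$$\mathbb E\|e_v\|^2\le\eta^2r\,\frac L{L+2}. \tag{5}$$

Fix $i=\{v,w\}$. If $X_v\ne X_w$, let $\Delta$ be coordinate $i$ of the label at the higher endpoint minus coordinate $i$ of the label at the lower endpoint. Otherwise let $\Delta=0$. Let $m$ be the number of endpoints of interior height, and put
$$a=m\eta,\qquad F=1+a-\Delta .$$
Since $\Delta\le1$, and $m=0$ exactly when $X_v=X_w$, we have $F>0$. The variational inequality for relative entropy and $\ln x\le x-1$ give
$$D_i\ge\mathbb E_{P_i}\ln F-\ln\mathbb E_{Q_i}F\ge\mathbb E_{P_i}\ln F+\mathbb E_{Q_i}\Delta-\mathbb Ea. \tag{6}$$

Here $\mathbb Ea=2\eta L/(L+2)$. With $\alpha_v(h)=\mathbb E[Y_{v,i}|X_v=h]$, telescoping and (1) yield
$$\mathbb E_{Q_i}\Delta=\frac1{2(L+2)}\sum_{h=0}^L\big(\alpha_v(h{+}1)-\alpha_w(h)+\alpha_w(h{+}1)-\alpha_v(h)\big)=\frac{z_i^\circ}{L+2}.$$

For $0<a\le1$ and $\Delta\le1$, we have
$$\ln(1+a-\Delta)\ge\frac{a^2-\Delta^2}{2a}.$$
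Indeed, the difference of the two sides vanishes at $\Delta=a$ and has derivative $\frac{(\Delta-a)(1-\Delta)}{a(1+a-\Delta)}$.

Under $P_i$, both labels approximate the same number $z_i$, so $\Delta^2\le m(e_{v,i}^2+e_{w,i}^2)$. Therefore
$$\ln F\ge\frac a2-\frac{e_{v,i}^2+e_{w,i}^2}{2\eta},$$
which also holds for $m=0$. Inserting this in (6) gives
$$D_i\ge\frac{z_i^\circ-\eta L}{L+2}-\frac{\mathbb E(e_{v,i}^2+e_{w,i}^2)}{2\eta}.$$
Summing over $i$ and using (5), we obtain $\sum_iD_i\ge|\mathcal V|(\theta-2\eta L)/(L+2)$. Together with (3), this proves (a).

*Convex constraints:* For $i=\{v,w\}$, put $\sigma_{v,i}=X_w-X_v$. The two contributions of each edge cancel, so
$$\sum_v\mathbb E[\sigma_v^Tz_v]=0.$$
By (1), height $0$ contributes nothing to this sum, and height $L+1$ contributes $-|\mathcal V|\theta/(L+2)$.

Given an interior height, $\sigma_v$ is uniform on $\{\pm1\}^r$. By (P3),
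$$\sigma_v^Tz_v\le\max_{s\in\mathcal S_v}\sigma_v^Ts+\eta r .$$
The variables $\sigma_v^T(s-\frac12\mathbf 1)$ are sub-Gaussian with variance proxy $r/4$. Hence the maximum has expectation at most $\sqrt{r\ln(q+1)/2}$. It follows that
$$|\mathcal V|\,\theta\le|\mathcal M|\,L\big(\sqrt{r\ln(q+1)/2}+\eta r\big),$$
which is (c). $\square$

### 3.4 Discussion

Only the sets $\mathcal A_i$ must be private for the proof to work. Any subsystem may evaluate any constraint. A central unit without access to these sets may also evaluate constraints offline, provided that its evaluations count towards $q$. A randomized rule that is safe for every seed obeys the bounds for every seed.

Theorem 1 applies to the reference update of Sec. 2.3. With consistency sets $[-1,1]$, the local constraints $x\le2$ and $x\le1$ produce exactly the admissible sets $[0,1]$ and $\{0\}$. By (b), a safe and complete one-stage update with Lipschitz tests needs $2^r-1$ evaluations. Thus the shortcut in Example 1 cannot be repaired.

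This particular conclusion requires fixed consistency sets. If the sets may shrink, one can test only the tuple of all predictions and let each rejecting subsystem use the intersection of its old and new set. The closed-loop bound in Sec. 5 covers such schemes too, since it concerns the applied inputs.

The bounds are worst-case statements about large $r$ and black-box constraints. They say little about pairwise constraints or constraints of known separable form. The size of the hard network grows exponentially with $L$.

## 4 Parallelized Update Algorithm

The heights of Sec. 3.2 suggest an algorithm. Each subsystem advances along a prescribed sequence of intermediate plans, and the farther it is from the nearest conflict, the farther it goes.

### 4.1 Initialization

A *ladder* consists of numbers $0=t_i^0\le\dots\le t_i^L=1$ for every subsystem. The $\ell$-th *cell* of constraint $v$ is $\prod_{i\in\mathcal V_v}\{t_i^{\ell-1},t_i^\ell\}$.

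A finite *test set* $\Theta_v\subset[0,1]^{\mathcal V_v}$ is *certifying* if every 1-Lipschitz function that is at most $-\eta\sqrt r$ on $\Theta_v$ is at most $0$ on all $L$ cells. It is *convex-certifying* if this holds for all convex 1-Lipschitz functions. Ladders and test sets are computed offline from the topology and the parameters, using two lemmas.

**Lemma 3.** Let $\omega_0,\dots,\omega_L\ge0$ sum to one. The subsystems can be colored with $0,\dots,L$ so that each constraint has at most $\omega_\ell r+d$ members of color $\ell$, and none if $\omega_\ell=0$.

*Proof.* Start from the fractional assignment $x_{i\ell}=\omega_\ell$. Let $\mathcal F$ be the set of variables strictly between $0$ and $1$, and let $n$ be the number of subsystems that own such variables. Call a pair $(v,\ell)$ *heavy* if the sum of $1-x_{i\ell}$ over its variables in $\mathcal F$ exceeds $d$.

These sums total at most $d(|\mathcal F|-n)$. If $\mathcal F\neq\emptyset$, then $|\mathcal F|\ge2n$, so fewer than $|\mathcal F|-n$ pairs are heavy. Hence some nonzero direction supported on $\mathcal F$ preserves $\sum_\ell x_{i\ell}$ for all $i$ and $\sum_{i\in\mathcal V_v}x_{i\ell}$ for all heavy pairs. Move along it until another variable becomes integral, and repeat.

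The sum of a pair stays at most $\omega_\ell r$ until the pair is first not heavy. Afterwards it can grow by at most $d$ in total. $\square$

**Lemma 4.** Let $0\le a<b\le1$, $p=(a+b)/2$ and $0<\tau\le1/4$. Suppose that each of $a(1-a)$ and $b(1-b)$ is zero or at least $\tau$. Then there is a set $\mathcal S\subseteq\{0,1\}^r$ with $[a,b]^r\subseteq\operatorname{conv}\mathcal S$ and
$$|\mathcal S|\le17(r+1)^2\tau^{-2}e^{\gamma r},\qquad\gamma:=\frac{(b-a)^2}{4p(1-p)} .$$

*Proof.* For $g\in\mathbb R^r$, let $z\in\{a,b\}^r$ maximize $g^Tz$, and put
$$\mathcal H_g=\{s\in\{0,1\}^r: g^Ts\ge g^Tz\}.$$
By separation, it suffices that $\mathcal S$ meets every $\mathcal H_g$. Let $\mu_z$ and $\mu_p$ be the product Bernoulli laws with means $z$ and $p\mathbf 1$.

Under $\mu_z$, the variable $W=g^T(s-z)$ is a sum of independent centered terms $W_j$ with $\mathbb EW_j^4\le(\mathbb EW_j^2)^2/\tau$. As $1/\tau\ge3$, also $\mathbb EW^4\le(\mathbb EW^2)^2/\tau$. The Hölder and Cauchy–Schwarz inequalities give
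$$\tau\,\mathbb EW^2\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\,\mu_z(W>0).$$
Thus $\mu_z(\mathcal H_g)\ge\tau/4$, which is trivially true if $W\equiv0$.

Since $\mathbb E_{\mu_p}(d\mu_z/d\mu_p)^2=(1+\gamma)^r$, another use of Cauchy–Schwarz yields
$$\mu_p(\mathcal H_g)\ge\varepsilon:=\tau^2e^{-\gamma r}/16 .$$
Half-spaces have VC dimension $r+1$. By the Sauer–Shelah lemma, there are therefore at most $2^{(r+1)^2}$ different sets $\mathcal H_g$. A sample of $\lceil(r+1)^2/\varepsilon\rceil$ points from $\mu_p$ misses one of them with probability at most $(2/e)^{(r+1)^2}<1$. $\square$

**Proposition 1.** Let $\rho=2\eta L$. There are ladders with the following test sets.

(i) If $\rho\ge1$: certifying sets of size at most $L$.

(ii) If $\rho<1$: certifying sets of size at most $L\,2^{(1-\rho^2)r/L+2d}$.

(iii) If $\rho<1$: convex-certifying sets of size at most $1088(r+1)^2L^5e^{\pi^2(1-\rho)^2r/L^2}$.

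*Proof.* *Part (i):* Take $t_i^\ell=\ell/L$ and test the center of each cell. Every point of the cell is within $\sqrt r/(2L)\le\eta\sqrt r$ of the center.

*Part (ii):* Apply Lemma 3 with $\omega_0=(\rho^2-d/r)_+$ and $\omega_\ell=(1-\omega_0)/L$ for $\ell\ge1$. Each constraint has at most $\rho^2r$ members of color $0$, and at most $(1-\rho^2)r/L+2d$ members of any other color.

Subsystems of color $0$ use $t_i^\ell=\ell/L$. Those of color $j\ge1$ use $t_i^\ell=0$ for $\ell<j$ and $t_i^\ell=1$ for $\ell\ge j$.

For cell $\ell$, put the coordinates of color $0$ at their midpoints and test all combinations of the coordinates of color $\ell$. The remaining coordinates are constant on the cell. Every point of the cell is within $\rho\sqrt r/(2L)=\eta\sqrt r$ of a tested point.

*Part (iii):* Let $\bar\rho=\rho$ if $\rho\ge1/2$, and $\bar\rho=0$ otherwise. Then $1-\bar\rho\le2(1-\rho)$. Put
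$$\phi_\ell=\frac{\pi\ell}{2L},\qquad s_\ell=\sin^2\phi_\ell,\qquad t_i^\ell=\bar\rho\,\frac\ell L+(1-\bar\rho)s_\ell .$$
Fix $\ell$ and define
$$m=\frac{\ell-1/2}L,\qquad a=\bar\rho m+(1-\bar\rho)s_{\ell-1},\qquad b=\bar\rho m+(1-\bar\rho)s_\ell .$$
Every point of cell $\ell$ is within $\bar\rho\sqrt r/(2L)\le\eta\sqrt r$ of $[a,b]^r$. By convexity, it suffices to test a set whose convex hull contains $[a,b]^r$. For constraints with fewer than $r$ members, we use a coordinate projection of this set.

Lemma 4 applies with $\tau=1/(8L^2)$. If $\bar\rho\ge1/2$, concavity bounds $a(1-a)$ and $b(1-b)$ below by $\bar\rho m(1-m)\ge1/(8L)$. If $\bar\rho=0$, then $s_j(1-s_j)=\frac14\sin^2(\pi j/L)$ is zero or at least $1/L^2$.

It remains to bound $\gamma$. Let $p_0=(s_{\ell-1}+s_\ell)/2$. The function $\sin^2(\pi x/2)$ lies below $x$ on $[0,1/2]$ and is point-symmetric about $(1/2,1/2)$. Hence $|m-1/2|\le|p_0-1/2|$. As $p$ lies between $m$ and $p_0$,
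$$4p(1-p)\ge4p_0(1-p_0)=1-\cos^2(\phi_\ell+\phi_{\ell-1})\cos^2\tfrac\pi{2L}\ge\sin^2(\phi_\ell+\phi_{\ell-1}).$$
Also $b-a=(1-\bar\rho)\sin(\phi_\ell+\phi_{\ell-1})\sin\frac\pi{2L}$. Thus $\gamma\le\pi^2(1-\rho)^2/L^2$. Taking the union over the $L$ cells gives the claim. $\square$

### 4.2 Online Update

Write $y_i(t)=y_i+t(y_i^*-y_i)$, and let $g_v(t)=c_v\big((y_i(t_i))_{i\in\mathcal V_v}\big)$. The function $g_v$ is 1-Lipschitz, and it is convex if $c_v$ is.

**Algorithm 1** (for subsystem $i$).

1. Raise a flag if some $y_i(t_i^\ell)$ is not in $\mathcal A_i$, or if one of the constraints of $i$ has $g_v(t)>-\eta\sqrt r$ for some $t\in\Theta_v$.
2. In $L-1$ exchanges, tell the neighbors whether a flag has been raised or heard of.
3. Let $\ell_i$ be the minimum of $L$ and the number of hops to the nearest flagged subsystem. Output $y_i(t_i^{\ell_i})$.

**Theorem 2.** With certifying test sets, Algorithm 1 is a safe and complete $L$-stage rule. With convex-certifying test sets, it is convex-safe and complete. It uses $\max_v|\Theta_v|$ evaluations.

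*Proof.* After $L-1$ exchanges, subsystem $i$ knows $\ell_i$. Flagged subsystems keep $y_i$, and all others output a plan that they have found admissible.

If constraint $v$ fails its test, all its members are flagged, and $v$ holds by Ass. 1. Otherwise, the levels $\ell_i$ of its members differ by at most one, because they are mutual neighbors. Their outputs then correspond to a point of a single cell, where $g_v\le0$.

On a conflict-free instance no flag is raised, so $\ell_i=L$ for all $i$. $\square$

### 4.3 Complexity of the Update

**Corollary 1.** Let $r,d\ge2$, $L\ge1$ and $\rho=2\eta L$. If $\rho\ge1$, then $q_{\rm cvx}\le q_{\rm Lip}\le L$. If $\rho<1$, then
$$e^{(1-\rho)r/(2L)}-1\le q_{\rm Lip}\le L\,2^{(1-\rho^2)r/L+2d},$$
$$e^{(1-\rho)^2r/(2L^2)}-1\le q_{\rm cvx}\le1088(r+1)^2L^5e^{\pi^2(1-\rho)^2r/L^2}.$$
If $\eta=0$, then
$$2^{r/L}-1\le q_{\rm Lip}\le L\,2^{r/L+2d},$$
and $q_{\rm Lip}=2^r-1$ for $L=1$.

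*Proof.* The lower bounds are Thm. 1 with $\theta=1$. The upper bounds follow from Prop. 1 and Thm. 2. For $L=1$ and $\eta=0$, test all vertices of the cube except the origin, which is feasible by Ass. 1. $\square$

Since $1-\rho^2\le2(1-\rho)$, the exponents agree up to absolute constants for all $\rho<1$, apart from the term $2d$. At zero clearance and fixed $d$, a polynomial budget therefore saves only a logarithmic factor over the $r$ steps of a sequential pass. For convex constraints, $O(\sqrt{r/\log r})$ stages suffice.

## 5 Closed-Loop Example

### 5.1 Controller Design

Let $0<\eta\le1/2$ and $0<\lambda<1$. Take the network of Sec. 3.1 with $L=\lceil1/(2\eta)\rceil$. Each subsystem measures only its own state $(x_i,b_i)$ and has the disturbance-free dynamics
$$x_i[k+1]=u_i[k],\qquad b_i[k+1]=\lambda b_i[k],\qquad(x_i[0],b_i[0])=(0,2).$$
The stage cost is $(x_i-b_i)^2+b_i^2+u_i^2$. The private input set $\mathcal U_i$ is $[0,1]$ or $\{0\}$. The coupled constraints $c_v(x)\le0$ are 1-Lipschitz with $c_v(0)\le-\eta\sqrt r$. A controller is *safe* if it satisfies all constraints for all such choices of $\mathcal U_i$ and $c_v$.

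Every such system fits the disturbance-free setting of [1] with the following ingredients:

- the zero-input initial reference and consistency sets $[-\eta,\eta]^2$;
- the terminal set $\{0\}\times[0,2]$ and terminal input $0$;
- the terminal cost $x_i^2+2b_i^2/(1-\lambda^2)$.

The scheme of [1] needs one exchange between consecutive time steps, since each new reference can be sent along with the next prediction.

### 5.2 Performance Analysis

We measure performance on the *test system* with $\mathcal U_i=[0,1]$ and $c_v=c^\circ$. The cost terms that involve $u_i[k]$ equal $2(u_i[k]-\lambda^{k+1})^2$ plus a constant. Hence $u_i[k]=\lambda^{k+1}$ is optimal, and it is feasible. The mean excess over the optimal infinite-horizon cost is
$$E=\frac2{|\mathcal V|}\sum_i\sum_{k\ge0}\big(u_i[k]-\lambda^{k+1}\big)^2 .$$
Define $\varphi(s)=2\sum_{j\ge1}(\lambda^j-js)_+^2$.

**Corollary 2.** Consider deterministic controllers with one exchange between consecutive time steps.

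(i) The scheme of [1] with horizon $N\ge1+1/\eta$ has $E=\varphi(\eta)$.

(ii) A safe controller that uses $L$ evaluations attains $E=\varphi(2\eta)$.

(iii) Let a safe controller access the coupled constraints only through evaluations, and let it use $q$ evaluations in the first $L$ time steps on the test system. Then
$$E\ge\varphi\big(2\eta+2\ln(q+1)/r\big).$$

*Proof.* *Part (i):* The local problems separate over the prediction instants. All reference tests pass, because $c^\circ\le0$ on $[-\eta,1+\eta]^r$. The prediction for instant $k+1$ therefore starts from the reference $0$ and rises by $\eta$ in each optimization until it reaches $\lambda^{k+1}$. It is optimized $\min\{k+1,N-1\}$ times, and $(N-1)\eta\ge1$. Hence $u_i[k]=\min\{\lambda^{k+1},(k+1)\eta\}$.

*Part (ii):* Use Algorithm 1 with $\mathcal A_i=\mathcal U_i$, the ladder $t^\ell=\min\{1,2\eta\ell\}$, and tests at the cell centers. Forward the flags once per time step. At time $k$, let $\ell_i$ be the minimum of $k+1$, $L$ and the number of hops to a flag, and apply $u_i[k]=\min\{\lambda^{k+1},t^{\ell_i}\}$.

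A passed test certifies the whole cube $[t^{\ell-1},t^\ell]^r$. Truncation at $\lambda^{k+1}$ maps such a cube into itself or into an earlier one. Safety thus follows as in Thm. 2. On the test system, $u_i[k]=\min\{\lambda^{k+1},2\eta(k+1)\}$.

*Part (iii):* For $k<L$, the computation of $u_i[k]=x_i[k+1]$ is a $(k+1)$-stage rule. It is safe on the instances required by Thm. 1, with $\mathcal A_i=\mathcal U_i$, and the girth condition holds.

Put $s=2\eta+2\ln(q+1)/r$. By Thm. 1(a), the mean of $u_i[k]$ is at most $(k+1)s$. Jensen's inequality gives
$$E\ge2\sum_{j=1}^L(\lambda^j-js)_+^2 .$$
This sum equals $\varphi(s)$ because $Ls\ge1$. $\square$

For $s\le1$, the limit of $\varphi(s)$ as $\lambda\to1$ lies between $2(1-s)^3/(3s)$ and $2/(3s)$. Now let $\eta\to0$ with $\ln(q+1)=o(\eta r)$. The excess cost of [1] is then asymptotic to $2/(3\eta)$. The value in (ii) and the lower bound in (iii) are both asymptotic to $1/(3\eta)$.

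In this example, the possible improvement is therefore exactly a factor of two. The bound also covers varying consistency sets, price coordination and any other use of the messages.

## 6 Conclusion

We characterized the trade-off between communication, clearance and constraint evaluations for safe plan revision under black-box Lipschitz constraints with boundedly many constraints per subsystem. The threshold $2\eta L=1$ and the zero-clearance rate $2^{r/L}$ are exact. The other exponents are determined up to absolute constants. In the worst case, a plan can advance by about the diameter of a consistency set per stage, and a speed-up by any fixed factor beyond this requires exponentially many evaluations as $r$ grows at fixed clearance. The remaining constants, and the trade-off on networks of polynomial growth, are left open.

## References

[1] A. Wiltz, F. Chen, D. V. Dimarogonas. Parallelized robust distributed model predictive control in the presence of coupled state constraints. arXiv:2112.05965. Section numbers refer to the revised version.

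[2] M. Farina, R. Scattolini. Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica* 48, 2012.

[3] A. Richards, J. P. How. Robust distributed model predictive control. *Int. J. Control* 80, 2007.

[4] P. Trodden. Feasible parallel-update distributed MPC for uncertain linear systems sharing convex constraints. *Systems & Control Letters* 74, 2014.

[5] S. Zhang, T. Liu, L. Xu, T. Yang. Certificate-carrying distributed model predictive control on product manifolds with SO(3). arXiv:2609.30655.

[6] J. Geurts, D. Saccani, M. N. Zeilinger, A. Carron. Distributed model predictive control with connectivity-based contracts. arXiv:2609.19912.

[7] C. Liu, X. Tan, X. Wu, D. V. Dimarogonas, K. H. Johansson. Achieving violation-free distributed optimization under coupling constraints. arXiv:2404.07609.

[8] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020.

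[9] M. Göös, J. Hirvonen, J. Suomela. Linear-in-Δ lower bounds in the LOCAL model. arXiv:1304.1007.

[10] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.

[11] L. Bowen. Nonabelian free group actions: Markov processes, the Abramov–Rohlin formula and Yuzvinskii's formula. arXiv:0806.4420, Prop. 5.1 and Thm. 6.1.

[12] Á. Backhausz, B. Gerencsér, V. Harangi. Entropy inequalities for factors of IID. arXiv:1706.04937.

[13] S. Khoury, A. Schild. No truly sublogarithmic-round algorithm for distributed MIS in the LOCAL model. arXiv:2610.18215.

[14] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[15] T. Király, L. C. Lau, M. Singh. Degree bounded matroids and submodular flows. *Combinatorica* 32, 2012.

[16] M. E. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3, 1992.

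[17] A. Giannopoulos, M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.* 28, 2002.

[18] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.* 12, 1963.
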